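# Exact memory–accuracy tradeoff of online compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the memory of online compressed sensing can be reduced. The signal is Bernoulli–Gaussian with length $N$ and density $\rho$. It is observed through $\alpha N$ Gaussian measurements, linear or 1-bit, with or without Gaussian noise. For all fixed $\alpha,\kappa>0$, we find the $N\to\infty$ limit of the least mean square error among all one-pass schemes that keep $\frac\kappa2N\log_2N$ bits. The limit is the value of a scalar control problem, and it is attained by moving $\kappa N$ counters adaptively among the components. The learning curve of Rossi, Kabashima and Inoue is attainable if and only if $\kappa\ge1$. Its leading large-$\alpha$ laws are attainable if and only if $\kappa\ge\rho$.

---

Many sensors produce more data than their hardware can store. Compressed sensing (CS) uses sparsity to reduce the number of measurements, but its usual decoders still keep all of them. Rossi, Kabashima and Inoue [1] proposed *online CS*, in which each measurement updates $O(N)$ real numbers and is then discarded. They derived a differential equation for the error and compared it with offline recovery.

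A real number hides an unspecified amount of memory. In this letter we count bits, and ask for the best error at a given budget. The answer changes on the scale $N\log N$. Summing one component of the signal's evidence takes a counter of about $\frac12\log_2N$ bits, while storing the finished sum takes far fewer. With fewer than $N$ counters, a scheme must choose which components to watch. We prove that this choice is all that matters: no joint encoding or amount of computation improves on the best allocation of counters.

Online learning curves go back to work on perceptrons [2]. Manoel et al. [3] found the limits of mini-batch schemes that pass on only marginals. For general schemes with bounded memory, Steinhardt and Duchi [4] studied sparse regression. Sharan, Sidford and Valiant [5], building on Raz [6], studied noiseless regression, where $\Omega(N\log(1/\epsilon))$ measurements are now known to be necessary for accuracy $\epsilon$ with $O(N^2)$ bits [7].

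The closest work is that of Wu, Wang and Deng [8]. They found the minimax rate of streaming Gaussian mean estimation up to constant factors, and showed that order $N$ samples require order $N\log N$ bits. The logarithmic cost of summation goes back to the coin problem of Braverman, Garg and Woodruff [9]. The lower bound in [8] uses Fisher information. That alone cannot give our result, because the Fisher information is infinite without noise and does not determine the Bayes error of a sparse prior.

***Problem setup.*** The components of $x\in\mathbb R^N$ are independent with law $\phi=(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$, where $0<\rho\le1$. Measurement $t$ consists of $g_t\sim\mathcal N(0,I_N)$ and
$$y_t=F\big(g_t\cdot x/\sqrt N+\sigma n_t\big),\qquad n_t\sim\mathcal N(0,1).$$
Here $\sigma\ge0$, and $F$ is the identity (standard CS) or the sign (1-bit CS). We write $\|v\|^2=|v|^2/N$.

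A scheme with $B$ bits computes its state $M_t\in\{0,1\}^B$ from $(M_{t-1},g_t,y_t)$, and its estimate $\hat x$ from the last state. These maps are arbitrary measurable functions. They may depend on $t$ and on random numbers that are independent of the data and stored for free. Let $\mathsf{mse}_N(\alpha,\kappa)$ be the infimum of $\mathbb E\|\hat x-x\|^2$ with $\lfloor\alpha N\rfloor$ measurements and
$$B=\lfloor\tfrac\kappa2N\log_2N\rfloor .$$

For $0<e\le\rho$, let $\omega\sim\mathcal N(0,\rho-e)$ and $y=F(\omega+\sqrt{e+\sigma^2}\,n)$, with conditional law $P_e(y|\omega)$. Define
$$\xi_e(y,\omega)=\partial_\omega\ln P_e(y|\omega)=\frac{\mathbb E[n\mid y,\omega]}{\sqrt{e+\sigma^2}},\qquad J(e)=\mathbb E\,\xi_e^2 .$$
Then $0<J(e)\le1/e$, and $J$ is continuous in $(e,\sigma)$. It is nonincreasing in $e$, since $\xi_e$ is a conditional expectation of $\xi_{e'}$ for $e'<e$.

Let $\mathrm{mmse}(q)$ be the Bayes error of $X\sim\phi$ given $qX+\sqrt q\,Z$, with $Z$ standard normal. The learning curve of [1, Eq. (6)] is $\mathrm{mmse}(\hat q(\alpha))$, where
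$$d\hat q/d\alpha=J(\mathrm{mmse}(\hat q)),\qquad\hat q(0)=0.\tag1$$

We replace (1) by a control problem for one component. A *policy* has finitely many rounds $r=1,\dots,R$, with deterministic gains $\eta_r>0$. In round $r$ it chooses an *attention* $a_r\in[0,1]$ as a possibly randomized function of its past, subject to $\mathbb E a_r\le\kappa$. It then observes
$$o_r=a_r\eta_rX+\sqrt{a_r\eta_r}\,Z_r$$
with fresh standard normal $Z_r$. The averaged constraint is of the kind used for restless bandits [10]. With $O=\sum o_r$ and *precision* $A=\sum a_r\eta_r$, the posterior is
$$\nu_{O,A}(dx)=e^{Ox-Ax^2/2}\phi(dx)/\mathcal Z(O,A).$$
Let $\varepsilon_r$ be the Bayes error after round $r$, with $\varepsilon_0=\rho$. Put
$$\text{cost}=\sum_{r=1}^R\frac{\eta_r}{J(\varepsilon_{r-1})},\qquad\mathcal E_\kappa(\alpha)=\inf\{\varepsilon_R:\ \text{cost}\le\alpha\}.\tag2$$

**Theorem.** *For both measurement models and all fixed $\rho\in(0,1]$, $\sigma\ge0$ and $\alpha,\kappa>0$,*
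$$\lim_{N\to\infty}\mathsf{mse}_N(\alpha,\kappa)=\mathcal E_\kappa(\alpha).$$

We use two standard facts.

- **(G)** [11] Let $Y=sx+\sqrt s\,Z$, with $Z$ standard Gaussian and independent of $(x,U)$, and let $\Sigma=\mathrm{Cov}(x|Y,U)$. Then $\partial_sI(x;Y|U)=\frac12\mathbb E\operatorname{tr}\Sigma$ and $\partial_s\mathbb E\operatorname{tr}\Sigma=-\mathbb E\operatorname{tr}\Sigma^2$.
- **(BL)** [12] If the density of $w$ is a standard Gaussian times a log-concave function, then $\mathrm{Cov}(w)\preceq I$. Applied to exponential tilts, this gives $\mathbb Ee^{\mu\cdot w}\le e^{\mu\cdot\mathbb Ew+|\mu|^2/2}$.

We also need two properties of (2). Set
$$\lambda=\min(1,\kappa/\rho),\qquad G(q)=\int_1^q\frac{du}{J(\rho/u)}.$$
After total gain $q$, we have $A\le q$ and $\mathbb EA\le\kappa q$, so $\mathbb E[A\mid X\ne0]\le\lambda q$. Revealing whether $X=0$ bounds the error below by $\mathbb E[1_{X\ne0}/(1+A)]\ge\rho/(1+\lambda q)$. The cost is therefore at least $G(1+\lambda q)/\lambda$, and
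$$\mathcal E_\kappa(\alpha)\ge\rho/G^{-1}(\lambda\alpha)>0.\tag3$$

Second, $\mathcal E_\kappa$ is continuous. Cutting cost $\gamma$ from the end of a policy removes gain at most $\gamma/\varepsilon_R$. By (G), each unit of gain changes the error by at most $\mathbb EX^4$.

***Counter-sharing algorithm.*** We first prove the upper bound. Fix a policy of cost less than $\alpha$. Approximating from the last round backwards, we may assume that each $a_r$ is a Lipschitz function of the earlier observations and a random seed, with $\mathbb Ea_r<\kappa$. We likewise replace the posterior means by bounded Lipschitz estimators $f_r$, with $f_0=0$. After rescaling, their errors $e_r$ satisfy $\mathbb Ef_r^2=\mathbb EXf_r=\rho-e_r$. The $e_r$ can be taken arbitrarily close to the $\varepsilon_r$.

Each component runs its own copy of the policy. In round $r$, let $m$ be the vector of current estimates, and let $a_i$ be the attention requested by component $i$. The round takes $T_r=\lfloor\eta_rN/J(e_{r-1})\rfloor$ measurements. Component $i$ holds a counter during a set $I_i$ of $\lfloor a_iT_r\rfloor$ of them, and forms
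$$o_i=a_i\eta_rm_i+\frac1{\sqrt N}\sum_{t\in I_i}\xi_tg_{t,i},\qquad\xi_t=\xi_{e_{r-1}}\big(y_t,g_t\cdot m/\sqrt N\big).\tag4$$
This is the update of [1] with the estimate frozen during the round.

To schedule the counters, lay the requests end to end along their time lines, wrapping around as in [13]. Each $I_i$ consists of at most two disjoint intervals, and $\lceil\sum_ia_i\rceil$ counters suffice. Reuse of counters on a fixed schedule appears in [8].

Suppose inductively that $\|m\|^2$ and $x\cdot m/N$ tend to $\rho-e$, where $e=e_{r-1}$. Replace the part of $g_t$ in $\mathrm{span}(x,m)$ by an independent copy. This gives standard Gaussian vectors independent of the $\xi_t$, plus a correction in that span. Let $\theta$ be the direction of the part of $x$ orthogonal to $m$. Given $(x,m)$,
$$\mathbb E\xi_t^2\to J(e),\qquad\mathbb E\,\xi_t\,g_t\cdot\theta\to\sqrt eJ(e),\qquad\mathbb E\,\xi_t\,g_t\cdot m/\sqrt N\to0 .$$
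By Kolmogorov's inequality, the law of large numbers holds uniformly over time intervals. Hence
$$o_i=a_i\eta_rx_i+\sqrt{a_i\eta_r+o(1)}\;Z_i+o(1)(|x_i|+|m_i|),$$
where the $Z_i$ are fresh independent standard normals and the $o(1)$ terms are uniform in $i$, in probability. Thus the components follow independent copies of the scalar policy, up to a vanishing mean square difference. This completes the induction, and the final error tends to $e_R$.

It remains to count bits. With probability tending to one, all partial sums of $\xi_tg_{t,i}$ are at most $\sqrt N\ln N$ in size. Round each summand without bias to a multiple of $1/\ln N$. This adds variance $O(\ln^{-2}N)$ to (4), and each counter takes $(\frac12+o(1))\log_2N$ bits.

Finished sums, divided by $\sqrt N$, are stored to precision $1/\ln N$. They take $O(N\ln\ln N)$ bits in total, and they determine $m$ and the schedule. Since $\mathbb Ea_r<\kappa$, everything fits in $B$ bits with probability tending to one. Otherwise we output zero. Continuity of $\mathcal E_\kappa$ gives $\limsup\mathsf{mse}_N\le\mathcal E_\kappa(\alpha)$.

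***Macroscopic analysis.*** We now prove the lower bound. Suppose that $\mathsf{mse}_N<e'<e<\rho$ along a subsequence, and fix a small $\gamma>0$. We shall extract a policy with error at most $e$ and cost at most $\alpha+O(\gamma)$. By continuity, this proves the theorem. Constants $C,c>0$ below do not depend on $N$.

We make three reductions.

- Fix the scheme's random numbers, so that it is deterministic.
- Condition $x$ on having at least $\rho N/2$ nonzero entries, an event of probability $1-o(1)$.
- If $\sigma=0$, replace it by a sufficiently small $\sigma_N>0$ tending to zero. Given $g_t$, the variable $g_t\cdot x$ has a density. By continuity of translation in $L^1$, the risk at fixed $N$ therefore changes arbitrarily little. All bounds below are uniform in $\sigma_N$.

Cut the stream into $n_*=\lceil\alpha N/L\rceil$ blocks of length $L=\lfloor N/\ln^4N\rfloor$, with surplus measurements ignored. From now on, $M_b$ is the state after $b$ blocks and $D_b$ is the next block of data. Put $k=\lceil\ln^6N\rceil$.

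*Step 1: weak side information.* Following the pinning method [14], reveal $Y_0=sx+\sqrt s\,Z$ for some $s\le1/\ln N$. Let $C_b=(M_b,Y_0)$. Write $m_b,\Sigma_b$ for the mean and covariance of $x$ given $C_b$, and $m_b',\Sigma_b'$ for those given $(C_b,D_b)$.

Let $\mathcal V$ be a subspace of dimension at most $k$, determined by $C_b$, $D_b$ and independent randomness. Then
$$\mathbb P\big(\mathrm{dist}(x,\mathcal V)\le t\sqrt N\big)\le(N^Ct)^{\rho N/3}.\tag5$$
To see this, condition on that randomness, the support, $Y_0$, and the vectors, noises and exact products $g_j\cdot x$ of the block. Now $x$ is Gaussian with variance $1/(1+s)$ in at least $\rho N/2-L$ orthogonal directions. There are at most $2^B\le N^{\kappa N/2}$ candidates for $\mathcal V$. For each one, project onto $\lceil\rho N/3\rceil$ free directions orthogonal to it, and bound the probability by the volume of a ball. A union bound gives (5).

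It follows that $I(Y_0;D_b|M_b)\le CL\ln N$. This is immediate for 1-bit outputs. For linear outputs, each $y_j$ has differential entropy at most $C$. Given $g_j$, $C_b$ and the earlier data of the block, Jensen's inequality bounds its entropy below by
$$-\ln\mathbb E\big(\sqrt{2\pi}\,\|x-x'\|\big)^{-1},$$
where $x'$ is an independent posterior sample. By (5), this is at least $-C\ln N$.

By (G), $I(Y_0;D_b|M_b)=\frac N2\int_0^s\mathbb E\|m_b'-m_b\|^2ds'$. Also by (G), the integrals of $\mathbb E\operatorname{tr}\Sigma_b^2$ and $\mathbb E\operatorname{tr}\Sigma_b'^2$ are at most $CN$. Averaging over $s\le1/\ln N$, we can therefore fix $s$ with
$$\sum_{b\le n_*}\mathbb E\|m_b'-m_b\|^2\le C\ln^2N,\qquad\sum_{b\le n_*}\mathbb E\big(\|\Sigma_b\|_{\rm op}+\|\Sigma_b'\|_{\rm op}\big)\le N^{0.6}.\tag6$$

Set $e_b=\rho-\|m_b\|^2$, and let $P_m$ denote projection onto $m$. Call $x$ *regular* at $b$ if $|\|x\|^2-\rho|$ and $\|P_{m_b}(x-m_b)\|$ are at most $N^{-1/8}$. In that case $\|x-m_b\|^2=e_b+O(N^{-1/8})$. By (6), $x$ is regular at every $b$ with probability $1-o(1)$.

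*Step 2: a hidden Gaussian channel.* Consider one block on the event $\mathcal A=\{e_b>e,\ x\text{ regular at }b\}$. Write
$$m=m_b,\qquad\omega_j=g_j\cdot m/\sqrt N,\qquad\xi_j=\xi_{e_b}(y_j,\omega_j),\qquad\hat\xi=\xi/|\xi|.$$
Let the rows of $H$ be the projections of the $g_j$ onto $m^\perp$, and put $z=H^{\mathsf T}\hat\xi$. Write the projection of $x$ onto $m^\perp$ as $\sqrt{Ne_x}\,\theta$ with $|\theta|=1$. Then $e_x=e_b+O(N^{-1/8})$.

Given $(x,\omega,y)$, the matrix $H$ is standard Gaussian except in the direction $\theta$. The vector $H\theta$ has a density $\pi_x$ to which (BL) applies. Its mean $\zeta_x$ has entries $\sqrt{e_x}\,\xi_{e_x}(y_j,g_j\cdot P_mx/\sqrt N)$.

The function $\xi_e$ is affine in $\omega$ for standard CS. For 1-bit CS it is a rescaled inverse Mills ratio, which is Lipschitz. Together with (BL), this gives, conditionally on $(x,C_b)$,
$$\mathbb E|\zeta_x-\sqrt{e_b}\,\xi|^2+\mathbb E\big(z\cdot\theta-\sqrt{e_x}\,|\xi|\big)^2\le CLN^{-1/4}.\tag7$$

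Given $(x,C_b)$, the $\xi_j$ are independent and uniformly sub-Gaussian, with second moment $J(e_b)+o(1)$. Say that the block *overflows* if some $r\ge\ln^2N$ consecutive values of $\xi_j^2$ have sum above $(1+\gamma)J(e_b)r$. By Bernstein's inequality, this has probability at most $N^2\exp(-c\ln^2N)$.

Let $\tau$ be the first $b$ at which $e_b\le e$, or $b=n_*$, or $x$ is irregular, or the block overflows. The *transcript* $\mathcal M_b$ consists of $Y_0$, the states $M_0,\dots,M_{b\wedge\tau}$, and the flags $1_{\tau=j}$ for $j<b$. Define
$$\Delta_b=(1+2\gamma)\,J\big(\max(e,e_{b\wedge\tau})\big)\frac LN,\qquad p_b=s+\sum_{j<b}\Delta_j,$$
$$Y_{b+1}=Y_b+\Delta_bx+W_b .$$

For $b\ge\tau$, the noise $W_b$ is a fresh $\mathcal N(0,\Delta_bI)$ vector. This continues the process beyond the end of the data. For $b<\tau$, set
$$W_b=\frac1{\sqrt N}\sum_j\xi_jP^\circ g_j+W_b',\qquad W_b'\sim\mathcal N\Big(0,\Delta_bI-\frac{|\xi|^2}NP^\circ\Big),$$
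where $P^\circ$ projects onto $\{x,m\}^\perp$ and $W'_b$ is fresh. In both cases, $W_b$ is exactly $\mathcal N(0,\Delta_bI)$ given $x$ and the past.

The next lemma says that the transcript adds almost nothing to this Gaussian channel.

**Lemma 1.** *Let $\mathcal F_b$ be generated by $\mathcal M_b$ and $Y_0,\dots,Y_b$. At every bounded stopping time $b$,*
$$\mathbb E\,\mathrm{KL}\Big(\mathbb P(x\in\cdot\,|\mathcal F_b)\,\Big\|\,\bigotimes_i\nu_{Y_{b,i},p_b}\Big)\le\frac{CN}{\ln N}.$$

*Proof.* Round the coordinates of $z$ toward zero to multiples of $N^{-2}$, in an orthonormal basis of $m^\perp$ determined by $m$. Call the result $\hat z$, and put $\Gamma=(M_{b+1},\hat z)$. Given $(C_b,\omega,y)$, this is a discrete function of $H$. Let $P_0$ be the standard Gaussian law of $H$.

We construct a reference measure $Q$ with prior $\phi^{\otimes N}$. It generates $Y_0$ and all increments with $b\ge\tau$ by their true laws. In a block that has not already been stopped, it decides regularity by a fair coin. If the outcome is regular, it draws $(\omega,y)$ from the law defining $J(e_b)$. If there is no overflow, it gives $\Gamma$ the weights
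$$P_0(\Gamma)\exp\Big(\frac{|\xi|}{\sqrt N}\hat z\cdot(x-m)-\frac{|\xi|^2}2\|x-m\|^2\Big),\tag8$$
and draws
$$Y_{b+1}-Y_b\sim\mathcal N\Big(\delta x+\frac{|\xi|^2}Nm+\frac{|\xi|}{\sqrt N}\hat z,\ \delta I\Big),\qquad\delta=\Delta_b-\frac{|\xi|^2}N\ge c\Delta_b .$$

Rounding toward zero makes the total weight in (8) at most one. The product of all these factors depends on $x$ only through $\exp(Y_b\cdot x-p_b|x|^2/2)$. Thus the posterior under $Q$ is the product measure in the lemma.

By the chain rule and convexity, it suffices to bound the sum of the conditional divergences from $Q$. These are nonnegative, so we may drop the condition that no earlier block has stopped. Write $\mathbb E'=\mathbb E[1_{\mathcal A}\,\cdot\,]$.

The prior costs $o(1)$, each coin costs $\ln2$, and $(\omega,y)$ costs $CLN^{-1/4}$. For $Y_{b+1}-Y_b$ given $H$, the two covariances differ by a bounded factor on a plane. The two means differ by
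$$\frac{|\xi|}{\sqrt N}\Big[(\sqrt{e_x}|\xi|-z\cdot\theta)\theta+\frac{|\xi|}{\sqrt N}P_m(x-m)+z-\hat z\Big].$$
By (7), this increment also costs $CLN^{-1/4}$.

It remains to treat $\Gamma$. We use an entropy form of the high-moment method of [5, 6]. Condition on $(C_b,\mathcal A,\omega,y)$. Let $\psi_L$ be the standard Gaussian density on $\mathbb R^L$. Relative to $P_0$, the likelihood ratios of $H$ and $\Gamma$ are
$$\Lambda_x(H)=(\pi_x/\psi_L)(H\theta),\qquad\ell_x(\Gamma)=\mathbb E_0[\Lambda_x|\Gamma].$$
Let $\bar\Lambda$ and $\bar\ell$ be their averages over $x$.

Take signals $x^1,\dots,x^k$, with directions $\theta_i$. Let $v_i$ be the projection of $\theta_i$ onto the span of the earlier directions. Put $H'=H-\hat\xi\hat z^{\mathsf T}$, $\beta_i=\hat z\cdot\theta_i$, and
$$\Xi_i=\tfrac12(z\cdot\theta_i)^2-\tfrac L2\ln(1-|v_i|^2)+(H'v_i)\cdot(\zeta_{x^i}-\beta_i\hat\xi).$$
We claim that, for every value $\Gamma_0$,
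$$\mathbb E_0\Big[1_{\Gamma=\Gamma_0}\prod_i\Lambda_{x^i}(H)\exp(-\Xi_i)\Big]\le1.\tag9$$

Fix $\hat z$ at its value in $\Gamma_0$, and change to the law under which $H'$ is standard Gaussian. On the event in (9), the density of this change is $\exp(z\cdot\hat z-|\hat z|^2/2)\ge1$. With $\pi_i'=\pi_{x^i}(\cdot+\beta_i\hat\xi)$, completing the square gives
$$\Lambda_{x^i}(H)\le\exp\big((z\cdot\theta_i)^2/2\big)\,(\pi_i'/\psi_L)(H'\theta_i).$$
Given the earlier vectors $H'\theta_j$, the vector $H'\theta_i$ has density at most $(1-|v_i|^2)^{-L/2}\psi_L(\cdot-H'v_i)$. By (BL), the conditional mean of $(\pi_i'/\psi_L)(H'\theta_i)$ is at most
$$(1-|v_i|^2)^{-L/2}\exp\big((H'v_i)\cdot(\zeta_{x^i}-\beta_i\hat\xi)\big).$$
Dropping the indicator and integrating successively proves (9).

Now draw $H$ from its true law, and draw the $x^i$ independently from the posterior given $H$. By Bayes' formula and (9), the variable
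$$\mathbb P(\Gamma)\,\bar\Lambda(H)^{k-1}\,\bar\ell(\Gamma)^{-k}\prod_i\ell_{x^i}(\Gamma)\exp(-\Xi_i)$$
has mean at most one. Data processing gives $\mathbb E\ln\bar\Lambda\ge\mathbb E\ln\bar\ell$, and nonnegativity of mutual information gives $\mathbb E\ln\bar\ell\le\mathbb E\ln\ell_x$. The entropy of $\Gamma$ is at most $CN\ln N$, since $\mathbb E|z|^2\le\mathbb E\|H\|_{\rm op}^2\le CN$. Applying Jensen's inequality and averaging over the conditioning, we obtain
$$(k-1)\,\mathbb E'\ln\ell_x(\Gamma)\le\sum_i\mathbb E'\Xi_i+CN\ln N.\tag{10}$$

We bound the three terms of $\Xi_i$ in turn.

- The first has mean $\frac12\mathbb E'(z\cdot\theta)^2\le L/2$. Subtracting the exponent in (8) leaves half the second square in (7), up to $O(LN^{-1/4})$ in mean.
- For the second, apply (5) to $\mathrm{span}(m,x^1,\dots,x^{i-1})$. This gives $-\mathbb E'\ln(1-|v_i|^2)\le C\ln N\,\mathbb E'|v_i|^2+1/N$. Conditional independence of the replicas gives
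$$\mathbb E'|v_i|^2\le C\,\mathbb E\big(\|m_b'-m_b\|^2+k\|\Sigma_b'\|_{\rm op}/N\big).$$
- For the third, $|H'^{\mathsf T}\hat\xi|=|z-\hat z|\le1/N$, so multiples of $\hat\xi$ contribute $O(1)$. The rest is at most $\|H'\|_{\rm op}|\zeta_{x^i}-\sqrt{e_b}\,\xi|$, whose mean is at most $CN^{7/8}$ by (7).

Insert these bounds into (10), sum over the $O(\ln^4N)$ blocks, and use (6). The total divergence is at most
$$C\big(L\ln^3N+N\ln^5N/k+N^{0.9}\big)\le CN/\ln N.\qquad\square$$

*Step 3: the price of a sum.* The next lemma is a weighted form of the harmonic memory bounds of [8, 9]. We need its exact leading constant, which is half of that in [8].

**Lemma 2.** *Let a scheme with $B$ bits and a fixed initial state read independent standard Gaussian vectors $g_1,\dots,g_L$, ending in state $M$. Let $\xi_j$ be fixed numbers such that any $r\ge r_1$ consecutive squares have sum at most $J'r$. Then, for $r_1\le r_2\le L$ and $h=\sum_{r=r_1}^{r_2}1/r$,*
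$$\mathbb E\Big|\mathbb E\Big[\sum_j\xi_jg_j\,\Big|\,M\Big]\Big|^2\le\frac{2J'(L+r_2)B\ln2}{h}.$$

*Proof.* Call the conditional mean $f$. Let $f_t=\mathbb E[f|g_1,\dots,g_t]$, with $f_t=f$ for $t\ge L$. Each $f_t$ is a function of the state at time $t$, so it has at most $2^B$ values.

For fixed $t$ and a fixed vector $v$, the exponential of
$$\sum_j\Big[\frac{\xi_j\,g_j\cdot(v-f_{j-1})}{J'r}-\frac{\xi_j^2|v-f_{j-1}|^2}{2J'^2r^2}\Big]$$
has mean one. Here the sum runs over $1\le j\le L$ with $r=t-j+1\in[r_1,r_2]$. Summing over the possible values of $f_t$ and using Jensen's inequality shows that, at $v=f_t$, the displayed sum has mean at most $B\ln2$.

Add these inequalities for $t\le L+r_2$. Since $\mathbb E\,g_j\cdot(f_t-f_{j-1})=\mathbb E\,g_j\cdot f$, the positive terms total $h\,\mathbb E|f|^2/J'$.

In the negative terms, expand $\mathbb E|f_t-f_{j-1}|^2$ into martingale increments. For a given $r$, each increment is multiplied by a sum of at most $r$ consecutive $\xi_j^2$. These terms therefore total at most $h\,\mathbb E|f|^2/(2J')$, and the lemma follows. $\square$

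*Step 4: a single component.* Let $b_l$ be the first $b$ with $p_b\ge l\gamma$, so that $p_{b_l}=l\gamma+o(1)$. Call the blocks $b_{l-1}\le b<b_l$ *round $l$*.

By Markov's inequality and the assumed error $e'<e$, with probability at least $c$ we have $e_\tau\le e$ and $x$ regular at $\tau$. On this event, let $R$ be the round containing $\tau$, and set $\bar e_R=e$. For $l<R$, round the smallest $e_b$ in round $l$ up to a value $\bar e_l$ on a fixed finite grid in $[e,\rho]$. Choose the grid so that rounding changes $J$ by a factor of at most $1+\gamma$.

The list $(R,\bar e_1,\dots,\bar e_R)$ has boundedly many possible values. Along a subsequence, one value occurs on an event $\Omega$ of probability at least $c$. Counting the measurements in the completed rounds gives
$$\sum_{l<R}\frac{\gamma}{J(\bar e_l)}\le(1+\gamma)(1+2\gamma)\alpha.\tag{11}$$

**Lemma 3.** *There are random variables $X\sim\phi$ and $(O_l,A_l)_{l\le R}$, with $O_0=A_0=0$, such that:*

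1. *$0\le A_l-A_{l-1}\le\gamma$ and $\mathbb E(A_l-A_{l-1})\le\kappa\gamma$.*
2. *Given $(O_j,A_j)_{j\le l}$, the law of $X$ is $\nu_{O_l,A_l}$.*
3. *The mean variance of $\nu_{O_l,A_l}$ is at most $\bar e_l$.*

*Proof.* We would like to reveal all components but one. Without noise, however, one stored measurement could then determine the last component. We therefore hide a small additional set.

Order the components at random, and choose $u$ uniformly from $\{0,\dots,\lfloor N/\ln^{1/4}N\rfloor\}$. Let $\mathcal P$ be the first $u$ components, $i$ the next one, and $\mathcal K$ the last $\lfloor N/\ln^{1/2}N\rfloor$. All conditionings below include these choices.

Let $\mathcal T_b$ be generated by $x$, $\mathcal M_b$ and the paths of $Y$ on $\mathcal P$ up to $b$. Put $V_b=\mathbb E[W_b|\mathcal T_{b+1}]$. For large $N$,
$$\mathbb E[V_{b,i}^2|\mathcal T_b]\le\Delta_b,\qquad\mathbb E[\|V_b\|^2|\mathcal T_b]\le\kappa\Delta_b.\tag{12}$$
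The first bound is Jensen's inequality.

For the second, let $\mathcal U$ be spanned by $x$, $m_{b\wedge\tau}$ and the coordinate vectors in $\mathcal P$. Its dimension is $o(N)$, so it contributes $o(\Delta_b)$. Condition also on the measurement noises and on the projections of the $g_j$ and $W_b$ onto $\mathcal U$. This can only increase the mean square of the conditional mean. It fixes the $\xi_j$ and the stopping flag, and leaves the projections of the $g_j$ onto $\mathcal U^\perp$ standard Gaussian.

If $b\ge\tau$, the conditional mean on $\mathcal U^\perp$ is zero. Otherwise, Lemma 2 with $r_1=\lceil\ln^2N\rceil$ and $r_2=\lfloor L/\ln N\rfloor$ bounds its contribution by $(1+o(1))\kappa(1+\gamma)J(e_b)L/N$. This proves (12).

Define
$$A_l=\sum_{b<b_l}\mathbb E[V_{b,i}^2|\mathcal T_b],\qquad O_l=A_lx_i+\sum_{b<b_l}V_{b,i}.$$
Fix $l$, and abbreviate $p=l\gamma$ and $Y=Y_{b_l,i}$.

Given $\mathcal T_\infty$, the $W_{b,i}$ are independent with means $V_{b,i}$, because later blocks depend on earlier ones only through $x$ and the transcript. Their conditional variances sum to $p-A_l+o(1)$, up to a martingale of variance at most $3\,\mathbb E\sum_b\Delta_b^2=o(1)$. Their fourth moments also have sum $o(1)$ in mean. By Lyapunov's theorem,
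$$\mathrm{Law}(Y|\mathcal T_{b_l})\approx\mathcal N\big(O_l+(p-A_l)x_i,\ p-A_l\big),\tag{13}$$
meaning that the bounded Lipschitz distance tends to zero in probability. The law given $\mathcal T_\infty$ is the same, and $\Omega\in\mathcal T_\infty$. Hence (13) also holds conditionally on $\Omega$.

We condition on $\Omega$ from now on. Revealing its indicator adds at most $\ln2$ to the divergence in Lemma 1, so that lemma still holds with a larger $C$.

Let $\mathcal G_l$ contain the same data as $\mathcal T_{b_l}$, except for $x_i$ and $x_{\mathcal K}$. We claim two approximations in mean total variation:
$$\mathrm{Law}(x_i|\mathcal G_l,Y)\approx\nu_{Y,p},\qquad\mathrm{Law}(Y|\mathcal G_l,x_i)\approx\mathrm{Law}(Y|\mathcal T_{b_l}).\tag{14}$$

For the first, expand the divergence in Lemma 1 by the chain rule in random order. By convexity, its terms increase with the number of revealed components. The term with $|\mathcal K|$ other components still hidden is therefore at most $CN/(|\mathcal K|\ln N)=o(1)$. Convexity and Pinsker's inequality give the claim.

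For the second, note that
$$\chi(x,o):=\frac{d\nu_{o,p}}{d\phi}(x)\le\frac{\sqrt{1+p}}\rho\exp(x^2/2).$$
With Lemma 1, this gives $I(x_{\mathcal K};\mathcal F_{b_l}|x_{\mathcal K^c})\le CN/\ln N+C|\mathcal K|$. Reveal the paths of $Y$ one component at a time, and average over $u$. The chain rule yields
$$I(Y;x_{\mathcal K}|\mathcal G_l,x_i)\le C\ln^{-1/4}N,$$
which proves (14).

Let $\Pi_l=\mathrm{Law}(Y|\mathcal G_l)$. By (14) and Bayes' formula, the Gaussian in (13) is asymptotically the normalization of $\chi(x_i,o)\Pi_l(do)$. This normalized measure is weakly continuous in $(x_i,\Pi_l)$, because $\chi$ is positive, continuous and bounded as above.

Let $f_l$ be component $i$ of $m_b$ at the block that defines $\bar e_l$, taking $b=\tau$ for $l=R$. It is $\mathcal G_l$-measurable, and $\mathbb E(x_i-f_l)^2\le\bar e_l+o(1)$.

The variables $(x_i,(O_l,A_l,\Pi_l,f_l)_l)$ are tight by their second-moment bounds. Pass to a weak limit, and call its first entry $X$. Its law is $\phi$, since the empirical law of $x$ still converges on $\Omega$. In the limit, almost surely,
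$$\chi(X,o)\,\Pi_l(do)\propto\mathcal N\big(O_l+(p-A_l)X,\ p-A_l\big)(do).$$
The factor $\exp(Xo)$ cancels, leaving
$$\Pi_l(do)\propto\mathcal Z(o,p)\,\mathcal N(O_l,p-A_l)(do).\tag{15}$$
Thus $(O_l,A_l)$ is a function of $\Pi_l$ alone, also when the variance is zero.

By the first part of (14), the law of $X$ given $(\Pi_j,f_j)_{j\le l}$ is $\int\nu_{o,p}\,\Pi_l(do)$. By (15), this equals $\nu_{O_l,A_l}$, proving property 2. Property 3 follows by comparison with $f_l$ and Fatou's lemma. Property 1 follows from (12), since $i$ is uniform outside $\mathcal P$. $\square$

*Step 5: the policy.* In Lemma 3, the increment $d_l=A_l-A_{l-1}$ need not be known before round $l$. We remove this difficulty by running one round ahead.

Let $U_l$ be $O_l$ plus a fresh observation of precision $\gamma-d_l$. The posterior given $U_l$ and the history through round $l$ is $\nu_{U_l,A_{l-1}+\gamma}$. By Bayes' formula, given $X=x$ and the history through round $l-1$, the increment $U_l-O_{l-1}$ has law
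$$\exp(xo-\gamma x^2/2)\,\mu(do),$$
where $\mu$ does not depend on $x$. This has mass one for Lebesgue-almost every $x$. Uniqueness of Laplace transforms gives $\mu=\mathcal N(0,\gamma)$. So $U_l$ is also distributed as $O_{l-1}$ plus a fresh observation of precision $\gamma$.

Our policy first acquires precision $\gamma$ with constant attention, at cost $\gamma/(\min(1,\kappa)J(\rho))$. Suppose inductively that its state, jointly with $X$, has the law of $(U_l,A_{l-1}+\gamma)$. Its error is then at most $\bar e_l$.

Given this state, $d_l$ is independent of $X$, so the policy can sample it. It uses gain $\gamma$ and attention $d_l/\gamma$, which is allowed by property 1. This round costs at most $\gamma/J(\bar e_l)$. The new state is distributed as $O_l$ plus an observation of precision $\gamma$, that is, as $(U_{l+1},A_l+\gamma)$.

After $R-1$ such rounds, the error is at most $e$. By (11), the cost is at most $\alpha+O(\gamma)$. This completes the proof of the theorem. $\square$

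***Examples.*** We first compare (2) with the curve (1). A policy with total gain $q$ has error at least $\mathrm{mmse}(q)$, so cost at most $\alpha$ forces $q\le\hat q(\alpha)$. For $\kappa\ge1$, full attention in short rounds attains this bound:
$$\mathcal E_\kappa(\alpha)=\mathrm{mmse}(\hat q(\alpha))\qquad(\kappa\ge1).$$

For $\kappa<1$, imagine raising the final precision from $A$ to $q$. Every posterior met on the way has variance at least $\rho(1+q)^{-3/2}$, and $\mathbb E(q-A)\ge(1-\kappa)q$. By (G),
$$\mathcal E_\kappa(\alpha)\ge\min_{0\le q\le\hat q(\alpha)}\Big[\mathrm{mmse}(q)+\frac{(1-\kappa)\rho^2q}{(1+q)^3}\Big]>\mathcal E_1(\alpha).$$
Reaching the curve of [1] at any $\alpha>0$ therefore takes $(\frac12-o(1))N\log_2N$ bits. At the other extreme, (3) tends to $\rho$ as $\kappa\to0$. With $o(N\log N)$ bits and $O(N)$ measurements, no scheme asymptotically beats the estimate $\hat x=0$.

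For a dense signal, $\rho=1$, constant attention attains (3). Hence $\mathcal E_\kappa(\alpha)=\mathcal E_1(\kappa\alpha)$ for $\kappa\le1$. In noiseless standard CS this equals $\exp(-\kappa\alpha)$.

For a sparse signal, attention can be concentrated on the likely support, as in distilled sensing [15].

**Corollary.** *Fix $\rho,\sigma,\kappa$, and let $\lambda=\min(1,\kappa/\rho)$. As $\alpha\to\infty$:*

| Measurements | Optimal error |
|---|---|
| Standard or 1-bit, $\sigma>0$ | $\mathcal E_\kappa(\alpha)\sim\rho/(\lambda I\alpha)$ |
| Standard, $\sigma=0$ | $\ln\mathcal E_\kappa(\alpha)\sim-\lambda\alpha/\rho$ |
| 1-bit, $\sigma=0$ | $\mathcal E_\kappa(\alpha)\sim\rho\,\big(\rho/(\lambda K\alpha)\big)^2$ |

*Here $I=J(0^+)$ is the averaged Fisher information, and $K=(2\pi)^{-1/2}\int\psi^2/\Psi=0.3603\ldots$, with $\psi$ and $\Psi$ the standard normal density and distribution function.*

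*Proof.* As $e\to0$, $J(e)$ is asymptotic to $I$, $1/e$ and $2K/\sqrt{\rho e}$ in the three cases. The last follows from
$$J(e)=\frac1e\,\mathbb E\frac{\psi(w)^2}{\Psi(w)\Psi(-w)},\qquad w\sim\mathcal N\Big(0,\frac{\rho-e}e\Big).$$
Thus $G(q)$ is asymptotic to $q/I$, $\rho\ln q$ and $\rho\sqrt q/K$, and (3) gives the lower bounds.

For the upper bounds, let $q_l=(1+\gamma)^l$. In stage $l$, first obtain a fresh observation $o$ of precision $q_l^{3/4}$ with constant attention. Select the component if $|o|/q_l^{3/4}>q_l^{-7/20}$. If it is selected, give it further precision $q_l-q_{l-1}$. The selection probability tends to $\rho$, so this second round can use attention $\lambda-o(1)$. The total gain of the stage is $(1+o(1))(q_l-q_{l-1})/\lambda$.

Fix $j$ with $(1+\gamma)^{-j}\le\gamma$. If the component was selected in each of the last $j$ stages, divide the sum of those second observations by $q_l-q_{l-j}$. Otherwise estimate zero.

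The first case contributes error $(\rho+o(1))/(q_l-q_{l-j})$. In the second case, $|X|\le Cq_l^{-7/20}$ apart from a superpolynomially small probability, so the contribution is $O(q_l^{-21/20})$. For large $l$, the error is thus at most $(1+O(\gamma))\rho/q_l$, at cost at most $(1+O(\gamma))G(q_l)/\lambda$. Let $\gamma\to0$. $\square$

At $\lambda=1$, these are the three laws of [1]. That paper prints the first and third with an extra factor of 2. The constants above are the ones implied by its differential equation, and its online-to-offline ratios are unaffected. For $\kappa<\rho$, the ratio 1 found there with noise becomes $\rho/\kappa$, and the ratio 4 for noiseless 1-bit CS becomes $4(\rho/\kappa)^2$.

***Summary and discussion.*** For Gaussian measurements of a Bernoulli–Gaussian signal, we found the optimal online error at every fixed multiple of $N\log N$ bits. The full curve of [1] needs, to leading order, $\frac12\log_2N$ bits for every component. Its large-$\alpha$ laws need that amount only for every *nonzero* component. Below this second threshold, halving the memory doubles the number of measurements needed for high accuracy.

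All limits take $N\to\infty$ first. Our model charges only for memory kept between measurements, and both the prior and the measurement model are known. For $\rho<1$, $\kappa<1$ and finite $\alpha$, the answer is the variational formula (2); we have not found its optimal policy in closed form.

---

[1] P. V. Rossi, Y. Kabashima and J. Inoue, *Online compressed sensing*, arXiv preprint (September 2015).

[2] O. Kinouchi and N. Caticha, J. Phys. A **25**, 6243 (1992); M. Opper, Phys. Rev. Lett. **77**, 4671 (1996).

[3] A. Manoel, F. Krzakala, E. W. Tramel and L. Zdeborová, arXiv:1706.00705.

[4] J. Steinhardt and J. Duchi, *Minimax rates for memory-bounded sparse linear regression*, COLT (2015).

[5] V. Sharan, A. Sidford and G. Valiant, STOC (2019), arXiv:1904.08544.

[6] R. Raz, *A time-space lower bound for a large class of learning problems*, FOCS (2017).

[7] OpenAI, *Memory and precision in noiseless Gaussian regression*, preprint (2026), github.com/openai/math.

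[8] Z. Wu, Z. Wang and M. Deng, *The cost of working memory in streaming mean estimation*, arXiv:2610.39540.

[9] M. Braverman, S. Garg and D. P. Woodruff, *The coin problem with applications to data streams*, FOCS (2020).

[10] P. Whittle, J. Appl. Probab. **25A**, 287 (1988).

[11] D. Guo, S. Shamai and S. Verdú, IEEE Trans. Inf. Theory **51**, 1261 (2005); A. El Alaoui and A. Montanari, *An information-theoretic view of stochastic localization*, IEEE Trans. Inf. Theory **68** (2022).

[12] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

[13] R. McNaughton, Management Science **6**, 1 (1959).

[14] A. Montanari, Eur. Trans. Telecommun. **19**, 385 (2008).

[15] J. Haupt, R. M. Castro and R. Nowak, IEEE Trans. Inf. Theory **57**, 6222 (2011).
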